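# The Variational Bayes Moving Horizon Filter Without Covariance Bounds Can Diverge at the Open-Loop Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the *variational Bayes* (VB) *moving horizon estimation* (MHE) adaptive filter with its covariance constraints removed, so that all updates have closed form. The analysis covers any detectable linear Gaussian system, window length, number of VB iterations and forgetting factor in $(0,1)$. The prior must satisfy a reachability condition, which holds in particular when the prior scale of the process noise is small enough. It is proved that the process noise estimate then vanishes exponentially with positive probability, whatever the true positive definite covariances. If the spectral radius is one, the error is, with probability bounded away from zero, at least of the order of the error made by ignoring all measurements. If it exceeds one, every moment of the error grows at least at the open-loop exponential rate. On one axis of a standard tracking example, with its nominal covariances, the mean-square error grows at least like $t^3$. A scalar example shows that the condition on the prior cannot be dropped.

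*Key words:* Variational Bayes; moving horizon estimation; adaptive filtering; covariance collapse; divergence.

## 1 Introduction

The Kalman filter (KF) requires the *process noise covariance matrix* (PNCM) and the *measurement noise covariance matrix* (MNCM), which are seldom known. For a detectable system, a wrong choice costs accuracy but not stability: any fixed positive definite pair gives a mean-square bounded error. Adaptive filters try to recover the lost accuracy by estimating the covariances online (Mehra, 1972).

VB inference is a common way of doing so. It was applied to the MNCM by Särkkä and Nummenmaa (2009) and Särkkä and Hartikainen (2013), and to uncertainty in both noises by Ardeshiri et al. (2015) and Huang et al. (2018, 2020). Dong et al. (2021) combined it with MHE and proved mean-square boundedness for every window length and number of iterations. Their theorem confines both covariances between known positive bounds, at the price of Monte Carlo integration. The boundedness result of Mbalawata et al. (2015) also imposes two-sided bounds.

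Without constraints, the VB MHE updates have closed form and all covariance estimates remain positive definite. This raises the question of whether the bounds serve only the proof, or whether adaptation can destroy the stability that the non-adaptive KF enjoys. An analogous question for adaptive Metropolis sampling was studied by Vihola (2011). It is classical that a KF *designed* without process noise can diverge (Fitzgerald, 1971); see Rawlings et al. (2026) for a recent analysis. In those works the noise covariances are fixed in advance. Here both are driven by the residuals, so a growing error might be expected to restore the PNCM estimate.

In this work, it is shown that this feedback can fail. Let the system be detectable with spectral radius $r$, and let the prior satisfy the reachability assumption A2 of Section 5. Then, for every tuning:

- the PNCM estimate collapses exponentially with positive probability;
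- if $r=1$, the mean-square error is at least a constant fraction of that of the open-loop predictor;
- if $r>1$, the $p$th moment of the error is at least $r^{pt}e^{-O(\log^2t)}$.

Assumption A2 does not involve the true covariances, so even a correctly initialized filter can diverge. It is verified for all sufficiently small PNCM priors, and under explicit conditions for single-output systems with one VB iteration. The main tool is a moment bound on the normalized residuals that remains valid while the error diverges.

The paper is organized as follows. Section 2 describes the filter. Section 3 bounds its normalized residuals, and Section 4 shows how measurements can steer it towards collapse. Section 5 contains the main theorem. Examples and conclusions follow in Sections 6 and 7.

## 2 Problem formulation and preliminaries

Consider the system
$$x_t=Ax_{t-1}+w_{t-1},\qquad y_t=Cx_t+v_t,\tag{1}$$
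with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. The variables $x_0\sim\mathcal N(\bar x_0,\bar P_0)$, $w_t\sim\mathcal N(0,Q^*)$ and $v_t\sim\mathcal N(0,R^*)$ are independent, with $Q^*,R^*>0$. The *tuning* consists of the window length $T\ge1$, the number of iterations $N\ge1$ and the forgetting factor $\rho\in(0,1)$. The inverse Wishart priors of the PNCM and MNCM have scales $\bar M,\bar S>0$ and degrees of freedom $\bar m>n+1$, $\bar s>n_y+1$.

Throughout, $|y|_S^2=y'S^{-1}y$. The letter $c$ denotes a positive constant that may change from line to line. It depends on $A$, $C$ and the tuning and, in probabilistic statements, also on $Q^*$, $R^*$ and the prior. Subscripts such as $c_J$ indicate further dependence.

### 2.1 The unconstrained VB MHE filter

The algorithm of Dong et al. (2021, Table 2) is written here in disturbance smoothing form (Koopman, 1993). Let $\xi_{t-1}$ and $P_{t-1}$ be the arrival mean and covariance assigned to $x_{t-T}$. Define
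$$z_t=\operatorname{col}(y_{t-T+i}-CA^i\xi_{t-1})_{i=1}^T,\qquad O=\operatorname{col}(CA^i)_{i=1}^T.$$
Let $H$ be block lower triangular with $(j,i)$ block $CA^{j-i}$. Let $H_i$ and $E_i$ be the $i$th block columns of $H$ and $I_{Tn_y}$.

Step $t$ starts from $Q=M_{t-1}/m_{t-1}$ and $R=S_{t-1}/s_{t-1}$, and sets
$$m_t=\rho(m_{t-1}-n-1)+n+1+T,\qquad s_t=\rho(s_{t-1}-n_y-1)+n_y+1+T.$$
For $k=1,\dots,N$, it computes
$$\Pi=OP_{t-1}O'+H(I\otimes Q)H',\qquad \Gamma=\Pi+I\otimes R,\qquad u=\Gamma^{-1}z_t,$$
$$M^{(k)}=\rho M_{t-1}+TQ+\sum_{i=1}^TQH_i'(uu'-\Gamma^{-1})H_iQ,\tag{2}$$
$$S^{(k)}=\rho S_{t-1}+TR+\sum_{i=1}^TRE_i'(uu'-\Gamma^{-1})E_iR,\tag{3}$$
and then replaces $(Q,R)$ by $(M^{(k)}/m_t,S^{(k)}/s_t)$. The terms added to $\rho M_{t-1}$ and $\rho S_{t-1}$ are the conditional second moments of the noises in the window. The sums have $T$ terms, as in Proposition 2 of Dong et al.; the extra index $t-T$ printed in their window formulas refers to data outside the window.

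The *window estimates* are the conditional means of $x_{t-T},\dots,x_t$ in iteration $N$. The last one is the output $\hat x_{t|t}$, and $e_t=x_t-\hat x_{t|t}$. Finally, $M_t=M^{(N)}$, $S_t=S^{(N)}$, and $(\xi_t,P_t)$ results from one KF step with measurement $y_{t-T+1}$ and covariances
$$\hat Q_t=M_t/(m_t-n-1),\qquad \hat R_t=S_t/(s_t-n_y-1).$$
The first step, $t=T$, starts from $(\bar x_0,\bar P_0)$, $\bar Q=\bar M/\bar m$ and $\bar R=\bar S/\bar s$. It uses $\bar M,\bar S$ in place of $\rho M_{t-1},\rho S_{t-1}$, and sets $m_T=\bar m+T$, $s_T=\bar s+T$.

### 2.2 Symmetries and terminology

Subtracting a noise-free trajectory of (1) from states, measurements and estimates leaves residuals and covariances unchanged. *Centring at $\tau$* means using this to make $\xi_\tau=0$.

The *configuration* of the filter is $X_t=(P_t,M_t,S_t,m_t,s_t,Y_t)$, where $Y_t$ collects the first $T-1$ blocks of $z_{t+1}$. The next configuration is a continuous function of $X_t$ and the next centred measurement on the domain $P\ge0$, $M\ge0$, $S>0$, $m>n+1$, $s>n_y+1$. This map commutes with the scaling
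$$\sigma X=(\sigma^2P,\sigma^2M,\sigma^2S,m,s,\sigma Y),\qquad y\mapsto\sigma y.$$

A configuration is *null* if $M=0$. It is *settled* if $m$ and $s$ are within distance one of their limits
$$m_\infty=n+1+\frac T{1-\rho},\qquad s_\infty=n_y+1+\frac T{1-\rho}.$$
Both properties persist in time. In a step from a settled configuration,
$$S_t\ge\rho S_{t-1},\qquad R\ge S_{t-1}/c\ \text{ in every iteration},\qquad S_t/c\le\hat R_t\le cS_t.\tag{4}$$
Let $\lambda_t$ be the smallest eigenvalue of $S_t$, with unit eigenvector $f_t$, and define the normalized residual
$$\zeta_t=1+z_t'(I\otimes S_{t-1})^{-1}z_t.$$

## 3 Analysis of the normalized residuals

The source of the collapse is the following contraction. Put $\mu=1+T/(1-\rho)$ and $\theta=1-(1-\rho)/(2\mu)<1$.

**Lemma 1.** *There is $c_0\in(0,1]$ such that, if $X_{t-1}$ is settled and*
$$\|M_{t-1}\|\,\zeta_t\le c_0\lambda_{t-1},\tag{5}$$
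*then $M^{(k)}\le\theta M_{t-1}$ for $k=1,\dots,N$. Further, if $X_{t-1}$ is settled, then $S_t\le c\zeta_t^NS_{t-1}$, and $S_t\le\theta S_{t-1}$ when $z_t=0$.*

**Proof.** Settled degrees of freedom are at least $\mu$. Since $Qaa'Q\le(a'Qa)Q$ for every vector $a$, (2) gives
$$M^{(k)}\le\rho M_{t-1}+\big(T+\|H\|^2\|Q\|\|u\|^2\big)Q.$$
By (4), $\|u\|^2\le c\zeta_t/\lambda_{t-1}$. Suppose that $Q\le M_{t-1}/\mu$, as is the case for $k=1$. For small $c_0$, the bracket is at most $T+(1-\rho)/2$. Hence $M^{(k)}\le\theta M_{t-1}$, and the induction continues.

In the same way, $u'(I\otimes R)u\le z_t'\Gamma^{-1}z_t\le c(\zeta_t-1)$ gives $S^{(k)}\le\rho S_{t-1}+(T+c(\zeta_t-1))R$. The other two claims follow by induction on $k$. $\square$

A step from a settled configuration is called *tame* if (5) holds. The *guarded filter* is the auxiliary recursion that, started from a settled configuration, replaces $M_{t-1}$ by zero whenever (5) would fail. All its steps are tame, and it agrees with the actual filter until the guard first acts. The lemmas below apply to both filters.

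Fix a settled $X_\tau$ and centre at $\tau$. Let $\hat x$ be $\xi_t$ or a window estimate of step $t>\tau$. Freeze the noise covariances at the values used to compute it. Then $\hat x$ is the conditional mean of a state in a linear Gaussian model started from $\mathcal N(0,P_\tau)$ at time $\tau-T+1$. Let $P^\circ$ be the unconditional covariance of that state. This frozen model is used only to derive pathwise matrix inequalities.

**Lemma 2.** *It holds that $\hat x\hat x'\le c\min(V_1,V_2)P^\circ$, where*
$$V_1=\sum_{j=\tau+1}^t\zeta_j,\qquad V_2=\sum_i|y_i|^2_{S_{\max(\tau,i-1)}},$$
*and the second sum runs over the measurements on which $\hat x$ is conditioned in the frozen model.*

**Proof.** Stack these measurements into $y$, with frozen covariance $\Gamma^\circ$. The Cauchy–Schwarz inequality gives $\hat x\hat x'\le |y|^2_{\Gamma^\circ}P^\circ$.

The number $|y|^2_{\Gamma^\circ}$ is the sum of the normalized squared innovations. These innovations are the first blocks of the $z_j$ for the KF steps, and the whole of $z_t$ for the window. By (4), the sum is at most $cV_1$.

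Also, $\Gamma^\circ$ dominates the block diagonal matrix of measurement covariances. By (4), the block for $y_i$ is at least $S_{\max(\tau,i-1)}/c$. This gives the bound $cV_2$. $\square$

Since conditioning reduces covariance, (3) also implies
$$S_t\le\rho S_{t-1}+\sum_{i=t-T+1}^t\big(2y_iy_i'+2C\hat x_i\hat x_i'C'+CP_i^\circ C'\big),\tag{6}$$
where $\hat x_i$ are the window estimates.

**Lemma 3.** *Let steps $\tau-n+1,\dots,t$ be tame, with $t>\tau$. Then, for $i\ge0$,*
$$CA^iP^\circ(CA^i)'\le c_{i,t-\tau}\,S_\tau,\tag{7}$$
$$\det S_t\ge c^{-1}\zeta_t\det S_{t-1}.\tag{8}$$

**Proof.** By (4), (5) and Lemma 1, every process covariance used in these steps is at most $c\lambda_\tau I$. For (7), it therefore suffices to treat $P^\circ=P_\tau$.

This matrix is the optimal error covariance for $x_b$, $b=\tau-T+1$, in the frozen model started $n$ steps earlier. By the Cayley–Hamilton theorem, $A^{i+n-1}$ is a linear combination of $I,\dots,A^{n-1}$. Thus $CA^ix_b$ equals a combination of $y_{b-n+1},\dots,y_b$ with scalar coefficients, minus the same combination of measurement noises, plus a fixed linear function of process noises. Optimality gives
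$$CA^iP_\tau(CA^i)'\le c_i\sum_{j=\tau-n+1}^{\tau}\big(\hat R_j+\|\hat Q_j\|I\big)\le c_iS_\tau.$$

Next, (7) with base time $t-1$ bounds the diagonal blocks of $\Pi$, so that $\Pi\le c\,I\otimes S_{t-1}$. The estimated measurement noise $\hat v=(I\otimes R)u$ satisfies $z_t=\hat v+\Pi(I\otimes R)^{-1}\hat v$. Choose output coordinates in which $S_{t-1}=I$. Then $\Pi$ and $R^{-1}$ are bounded by $c$, so $\|z_t\|\le c\|\hat v\|$. Finally, $S_t\ge\rho I+\sum_i\hat v_i\hat v_i'$ yields $\det S_t\ge\rho^{n_y}(1+\|\hat v\|^2)$, which proves (8). $\square$

Controlling normalized residuals by determinant growth is a familiar device in least squares theory (Lai and Wei, 1982). Here it is combined with an upper bound on $S_t$ whose exponent does not depend on the elapsed time. Define
$$Z_\tau=\prod_{j=\tau+1}^{\tau+n}\zeta_j,\qquad U_\tau=Z_\tau+\lambda_\tau^{-1},\qquad q=n_y(N+1).$$

**Lemma 4.** *Let the measurements be generated by (1), and let steps $\tau-n+1,\dots,\tau+J$ be tame, with $J\ge n$. Put $G=1+\sum_{i=\tau+1}^{\tau+J}(\|w_{i-1}\|^2+\|v_i\|^2)$. Then*
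$$\prod_{j=\tau+1}^{\tau+J}\zeta_j\le c_J(U_\tau G)^q.\tag{9}$$

**Proof.** Centre at $\tau$ and let $\tau<j\le\tau+n$. Lemma 1 gives $S_{j-1}\le cZ_\tau^NS_\tau$, so each block of $z_j$ satisfies $|\cdot|_{S_\tau}^2\le cZ_\tau^{N+1}$. Lemma 2 with $V_1$, together with (7), gives $|CA^i\xi_{j-1}|^2_{S_\tau}\le cZ_\tau$ for $i\le T$. Hence
$$|y_i|^2_{S_\tau}\le cZ_\tau^{N+1},\qquad \tau-T+2\le i\le\tau+n.$$

For $i>\tau+n$, the Cayley–Hamilton theorem gives $y_i=\sum_{l=1}^na_ly_{i-l}+\eta_i$, with fixed scalars $a_l$ and $\|\eta_i\|^2\le cG$. Therefore $|y_i|^2_{S_\tau}\le c_J(U_\tau G)^{N+1}$ up to time $\tau+J$.

Lemma 2 with $V_2$, (6) and (7) now yield $S_{\tau+J}\le c_J(U_\tau G)^{N+1}S_\tau$. Take determinants and apply (8) at each step. $\square$

**Proposition 1.** *Let $\mathcal K$ be a compact set of settled configurations and let $0<\sigma\le1$. Suppose that, at a stopping time $t_0$,*
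$$X_{t_0}\in\sigma\mathcal K,\qquad\|x_{t_0}-A^{T-1}\xi_{t_0}\|\le1.\tag{10}$$
*Run the guarded filter from $t_0$. Conditionally on the past, and with constants depending also on $\mathcal K$:*

*(a) $E[U_{t_0+h}]\le c\sigma^{-2n}$ for all $h\ge0$;*

*(b) $E[U_{t_0+h}]\le c$ for all $h\ge h_\sigma=\lceil c\log\log(16/\sigma)\rceil$;*

*(c) the probability that the guard ever acts is at most $c\|M_{t_0}\|^{1/2}\sigma^{-2n}$.*

**Proof.** Let $\omega_j$ be the inner product of $f_{j-1}$ with the last block of $z_j$. Then
$$\lambda_{j-1}\ge\omega_j^2/\zeta_j.\tag{11}$$
Given the past and $x_j$, the variable $\omega_j$ is Gaussian with variance at least $\lambda_{\min}(R^*)$. Hence $|\omega_j|^{-1/2}$ has bounded conditional mean.

Set $K=16q^2$, $D=2Kn$ and $J=D+n$, and fix $\tau\ge t_0+n$. Let $W\ge1$ be the right side of (9), and put
$$\Omega=\prod_{j=\tau+1}^{\tau+K}\min(1,\omega_j^2).$$
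Successive conditioning gives $E[\Omega^{-1/4}]\le c$.

For $\tau+Kn\le t\le\tau+D$ and $\tau<j\le\tau+K$, (4) gives $\lambda_t\ge\rho^D\lambda_{j-1}$. Taking the geometric mean of (11) over these $j$ yields
$$\lambda_t^{-1}\le c(W/\Omega)^{1/K}.\tag{12}$$
By (9), one of the $K$ times $\tau'=\tau+(K+i)n$, $0\le i<K$, satisfies $Z_{\tau'}\le W^{1/K}$. Thus $U_{\tau'}\le c(W/\Omega)^{1/K}$. Apply Lemma 4 again, from $\tau'$ to $\tau+J$, and use (12) at $t=\tau+D$. This gives
$$U_{\tau+D}\le cG^q(W/\Omega)^{q/K}\le c\,U_\tau^{1/16}G^{2q}\Omega^{-1/16}.$$
Since $U_\tau\ge1$, Hölder's inequality with exponents $2,4,4$ gives
$$E[U_{\tau+D}]\le c\,E[U_\tau]^{1/2}.\tag{13}$$

To start this recursion, centre at $t_0$ and consider the first $2n+D$ steps. There $\lambda_j\ge\sigma^2/c$ and $\|P^\circ\|\le c\sigma^2$. Lemma 2 gives $\|\xi_j\|^2\le c\sum_i\|y_i\|^2$, and hence $\zeta_j\le c\sigma^{-2}(1+\sum_i\|y_i\|^2)$. By (10), these finitely many measurements have bounded moments of every order. So (a) holds for $h<n+D$.

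Iterating (13) $i$ times gives the bound $c\sigma^{-2n/2^i}$, which proves (a) and (b).

The guard can first act at step $t=t_0+h+1$ only if $\theta^h\|M_{t_0}\|\zeta_t/\lambda_{t-1}>c_0$. Since $(\zeta_t/\lambda_{t-1})^{1/2}\le U_{t-1}$, Markov's inequality bounds this probability by $c\theta^{h/2}\|M_{t_0}\|^{1/2}\sigma^{-2n}$. Summing over $h$ proves (c). $\square$

## 4 Steering the filter

Proposition 1 is useful when $\sigma$ is small and $M_{t_0}$ is much smaller still. This section constructs measurements that produce such configurations. Zero residuals alone are not enough, because they may make $S_t$ ill conditioned.

**Lemma 5.** *Let $(A,C)$ be detectable. There is $L>1$, depending only on $A$, $C$ and the tuning, with the following property. For every null configuration $X$ and every $\sigma>0$, there are arbitrarily long measurement sequences taking $X$ to $\sigma\tilde X$, where $\tilde X$ is null, settled and satisfies*
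$$I\le S\le LI,\qquad\|Y\|\le L,\qquad\|P\|\le1/2.$$

**Proof.** Wait until a time $\tau$ at which the configuration is settled. All later steps are tame.

*Descent.* For $x\in\mathbb R^n$, feed $y_{\tau+j}=CA^jx$, $j\ge1$. The estimate $\xi_{\tau+T-1}$ is conditioned only on measurements up to time $\tau$. It depends on $x$ continuously, through the matrices $\hat R_j$, and is bounded uniformly in $x$ by Lemma 2 with $V_2$. By Brouwer's theorem, $x=\xi_{\tau+T-1}$ for some $x$. For this choice, $z_t=0$ for all $t\ge\tau+T$, and so $S_t\le\theta S_{t-1}$.

By detectability, there is $K_0$ such that $F=(I-K_0C)A$ is Schur stable. Optimality of the Kalman gain gives $P_t\le FP_{t-1}F'+K_0\hat R_tK_0'$. Hence, after $k$ steps with zero residual,
$$Y=0,\qquad\|P\|+\|S\|\le c_Xb^k,\qquad S\ge\rho^kI/c_X,$$
where $b\in(0,1)$ does not depend on $X$.

*Ascent.* Put $a=1+\|A\|^2$ and choose $\varepsilon>0$ with $ba^\varepsilon<1$. With $c$ as in (8), choose $\Lambda\ge1$ so that $(\Lambda^2/c)^\varepsilon\rho^{n_y}>1$. Centre at the end of the descent and feed
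$$y_t=\pm\Lambda\lambda_{t-1}^{1/2}f_{t-1}$$
until $\lambda_t\ge\sigma^2$ for the first time. For one of the two signs, the last block of $z_t$ has a component of size at least $\Lambda\lambda_{t-1}^{1/2}$ along $f_{t-1}$. Choose that sign, so that $\zeta_t\ge\Lambda^2$.

After $j\le\varepsilon k$ ascent steps, $V_2\le j\Lambda^2$ and $\|P^\circ\|\le c_Xb^ka^{j+T}$. By Lemma 2, all state estimates and their covariances are therefore $o(1)$ as $k\to\infty$, uniformly in $j$. Since $\|y_t\|\le\Lambda\sigma$, (6) gives
$$\|S_t\|\le2T\Lambda^2\sigma^2/(1-\rho)+o(1).$$
On the other hand, (8) gives $\det S_t\ge(\Lambda^2/c)^j\rho^{kn_y}/c_X$, which tends to infinity for $j=\lfloor\varepsilon k\rfloor$. For large $k$, the ascent must therefore stop earlier. At that time $\|P\|=o(1)$ and $\|Y\|\le\sqrt T\Lambda\sigma+o(1)$. Thus $L=1+2T\Lambda^2/(1-\rho)$ suffices. $\square$

From now on, $\mathcal K$ is the compact set of settled configurations with
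$$I/2\le S\le2LI,\qquad\|Y\|\le2L,\qquad\|P\|\le1,\qquad\|M\|\le1.$$

**Proposition 2.** *Let $(A,C)$ be detectable. There is $\varepsilon_0>0$ such that $\mathcal K'=\{X\in\mathcal K:\|M\|\le\varepsilon_0\}$ has the following properties.*

*(a) Every null configuration has a neighbourhood that is taken into $\mathcal K'$ by all centred measurement sequences in some nonempty open set.*

*(b) There is a finite family of balls of centred measurement sequences such that, for each $X\in\mathcal K'$, all sequences in one of the balls take $X$ into $\frac12\mathcal K'$ and multiply $\|M\|$ by at most $2^{-4n-2}$.*

**Proof.** For each null $X\in\mathcal K$, apply Lemma 5 with $\sigma=1/2$ and a length $\ell$ satisfying $\theta^\ell\le2^{-4n-2}$. Along this trajectory (5) holds strictly. By continuity, for nearby configurations in $\mathcal K$ and nearby sequences, all steps are tame and the final configuration lies in $\frac12\mathcal K$. Lemma 1 gives the stated contraction of $M$.

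Finitely many of these neighbourhoods cover the null part of $\mathcal K$. By compactness, they cover $\mathcal K'$ for small $\varepsilon_0$. Since $4\cdot2^{-4n-2}<1$, the final configuration then lies in $\frac12\mathcal K'$. This proves (b). Part (a) follows from Lemma 5 with $\sigma=1$ and continuity. $\square$

## 5 Stability analysis

Consider all configurations produced from the prior by finite measurement sequences, together with all their rescalings. Let $\mathcal L$ be the closure of this set in the domain of Section 2.2. By continuity, $\mathcal L$ is invariant under scaling and under filter steps with arbitrary measurements. The following assumptions are made.

**A1.** $(A,C)$ is a detectable pair.

**A2.** The set $\mathcal L$ contains a null configuration.

Thus A2 asks that *some* data can make the PNCM estimate negligible relative to the MNCM estimate, while the rest of the rescaled configuration converges. Sufficient conditions are given next.

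**Proposition 3.** *Under A1, assumption A2 holds in each of the following cases.*

*(a) $\|\bar M\|\le\delta$, where $\delta>0$ depends only on $A$, $C$, the tuning and $\bar P_0,\bar S,\bar m,\bar s$.*

*(b) $n_y=N=1$ and*
$$\gamma\sum_{j=0}^T(CA^j\bar QC')^2<\bar R^2,\qquad\gamma=\sup_{t\ge T}\frac{s_t^2}{m_t(m_t-n-1)}.\tag{14}$$

*(c) $n_y=N=T=1$ and $n\ge2$, with an arbitrary prior.*

**Proof.** (a) For $\bar M=0$, the first step gives a null configuration. By continuity and Proposition 2(a), $\mathcal K'$ is reachable when $\bar M$ is small. Repeated use of Proposition 2(b), with rescaling, gives points of $\mathcal L\cap\mathcal K$ with $M\to0$. Any limit point is null.

(b) Put $\varphi(B)=\sum_{j=0}^TCA^jB(CA^j)'$. Say that a configuration has *type $B$* if $S=1$, $M=B$ and $P\le B/(m-n-1)$.

In the first window choose $z_T=\kappa\Gamma E_1$ and let $\kappa\to\infty$. Then $M_T/\kappa^2\to\bar QC'C\bar Q$ and $S_T/\kappa^2\to\bar R^2$. Also $P_T\le A\bar P_0A'+\hat Q_T$, and the Kalman gain stays bounded, so $Y_T=O(\kappa)$. Hence $\mathcal L$ contains a configuration of type $B_1=\bar QC'C\bar Q/\bar R^2$. Condition (14) reads $\gamma\varphi(B_1)<1$.

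From a configuration of type $B$, let the next measurement tend to infinity and rescale. With $u=\Gamma^{-1}E_T$, the limit has a type $B^+$ satisfying
$$B^+\le\frac{u'\Pi u}{R^2\|u\|^2}\,Q.$$
Now $u'\Pi u=u_T-R\|u\|^2$ and $\|u\|\ge u_T\ge1/(R+\Pi_{TT})$. Since $Q=B/m$, $R=1/s$ and $\Pi_{TT}\le\varphi(B)/(m-n-1)$,
$$B^+\le\Pi_{TT}Q/R^2\le\gamma\varphi(B)B.$$
The limit also satisfies $\|Y\|\le1/(R\|u\|)\le1+\Pi_{TT}/R$. Repeating this operation drives $B$ and $P$ to zero while $Y$ stays bounded.

(c) For $t>1$, choose $z_t^2=\Gamma$. Then (2)–(3) give
$$M_t=(\rho+1/m_{t-1})M_{t-1},\qquad S_t=(\rho+1/s_{t-1})S_{t-1}.$$
Since $m_\infty>s_\infty$, it follows that $M_t/S_t\to0$. One measurement tending to infinity then gives type $QC'CQ/R^2$, which is arbitrarily small. For $T=1$ there is no component $Y$. $\square$

Let $r$ be the spectral radius of $A$, and let $d$ be the size of the largest Jordan block with an eigenvalue of modulus $r$.

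**Theorem 1.** *Let A1–A2 hold. For any tuning and any $Q^*,R^*>0$, the unconstrained VB MHE filter has the following properties.*

*(i) With positive probability, $\|\hat Q_t\|=O(\theta^t)$. If $r<1$, then with positive probability this occurs together with $\hat x_{t|t}\to0$.*

*(ii) If $r=1$, then for all large $t$,*
$$\Pr\big(\|e_t\|\ge t^{d-1/2}/c\big)\ge1/c.$$

*(iii) If $r>1$, then for all large $t$,*
$$\Pr\big(\|e_t\|\ge r^t/t^c\big)\ge\exp(-c\log^2t).$$

*In particular, if $r\ge1$, then $E\|e_t\|^p\to\infty$ for every $p>0$.*

**Proof.** The filter is first brought to a small scale. By A2 and Proposition 2(a), a nonempty open set of measurement sequences leads, at a fixed time $t$, into $\sigma_*\mathcal K'$ for some $\sigma_*>0$. The vector $(y_{1:t},x_t)$ has a positive density. Hence, with positive probability, this happens together with
$$\|x_t-A^{T-1}\xi_t\|\le1.\tag{15}$$

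Suppose that $X_t\in\sigma\mathcal K'$, with $\sigma\le\sigma_*$, and that (15) holds. Centre at $t$, and scale the appropriate ball of Proposition 2(b) by $\sigma$. Let $\ell$ be the length of its sequences. Given the past, $(y_{t+1:t+\ell},x_{t+\ell})$ is Gaussian with bounded mean and fixed nonsingular covariance, so its density is bounded below on bounded sets. The measurements therefore fall in the scaled ball, and (15) holds again at $t+\ell$, with probability at least $\sigma^{\ell n_y}/c$.

Repeat this $i\ge1$ times, and put $\sigma=\sigma_*2^{-i}$, with $i$ large enough that $\sigma\le1$. With probability at least $e^{-ci^2}$, there is then a stopping time $t_0\le ci$ at which (10) holds and $\|M_{t_0}\|\le c\sigma^{4n+2}$.

Condition on the past at $t_0$ and run the guarded filter. By Proposition 1(c), it agrees with the actual filter forever, except with probability at most $c\sigma$. For a fixed large $i$, Lemma 1 now gives the first claim of (i).

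By Proposition 1(a) and the Borel–Cantelli lemma, $\zeta_t\le t^2$ eventually, almost surely. If $r<1$, then $P^\circ$ decays geometrically. Lemma 2 with $V_1$ then gives $\hat x_{t|t}\to0$, completing (i).

Now let $r\ge1$ and $\tau=t_0+h_\sigma$. Measurement updates reduce covariance, so
$$\|P_\tau\|\le c\sigma^2(1+h_\sigma)(1+\|A\|^2)^{h_\sigma}\le c\sigma.$$
For $t=\tau+h$, $h\ge1$, define
$$p_t=A^{h+T-1}\xi_\tau,\qquad\alpha_h=h^{d-1}r^h,\qquad g_h^2=\sum_{j=0}^{h-1}\|A^j\|^2.$$
By the Jordan form, $\|A^h\|$ lies between constant multiples of $\alpha_h$. In the frozen model based at $\tau$, the $j$th process covariance has norm at most $c\sigma^2\theta^j$. Thus the covariance of $x_t$ satisfies $\|P^\circ\|\le c\sigma\alpha_h^2$. Lemma 2 with $V_1$ and Proposition 1(b) give
$$E\|\hat x_{t|t}-p_t\|^2\le c\,\sigma h\,\alpha_h^2.\tag{16}$$

The estimate therefore stays near the open-loop prediction $p_t$. The true state does not. Given the past at $\tau$, the vector $x_t-p_t$ is Gaussian with covariance $\sum_{j<h}A^jQ^*(A^j)'$, whose largest eigenvalue is at least $\lambda_{\min}(Q^*)g_h^2/n$. Hence, for a fixed $\varepsilon>0$,
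$$\Pr(\|x_t-p_t\|\le2\varepsilon g_h)\le1/4.$$
Combine this with (16) and Markov's inequality. For the actual filter, conditionally on the past at $t_0$,
$$\Pr(\|e_t\|\ge\varepsilon g_h)\ge\frac34-c\sigma-c\sigma\frac{h\alpha_h^2}{g_h^2}.\tag{17}$$

If $r=1$, then $g_h^2\ge h^{2d-1}/c=h\alpha_h^2/c$. One fixed large $i$ makes the right side of (17) at least $1/2$ for all $h$. Since $\tau$ is then bounded, (ii) follows.

If $r>1$, then $g_h\ge\alpha_h/c$. Given $t$, choose $i=\lceil\log_2t\rceil+i_0$ with $i_0$ a large constant. The right side of (17) is again at least $1/2$. Moreover $\tau\le c\log t$, so that $\varepsilon g_h\ge r^t/t^c$. Multiplying by $e^{-ci^2}$ proves (iii). $\square$

**Remark 1.** The predictor $A^t\bar x_0$, which ignores all measurements, has mean-square error of order $t^{2d-1}$ for $r=1$ and $t^{2d-2}r^{2t}$ for $r>1$. Theorem 1 reaches the first up to a constant and the second up to a subexponential factor. The threshold $\delta$ in Proposition 3(a) does not depend on $Q^*$ or $R^*$. The theorem thus includes cases where both prior means equal the true covariances, so that the filter with adaptation switched off would be optimal.

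**Remark 2.** The contraction in Lemma 1 comes from a mismatch between two parts of the algorithm. The forgetting rule preserves the mean $M/(m-n-1)$, whereas the VB iteration uses the smaller harmonic mean $M/m$. For $N=1$ and small $M$, update (2) asymptotically multiplies $M$ by
$$\rho+T/m_\infty=1-(1-\rho)(n+1)/m_\infty,$$
and the data enter only at second order in $M$. Proposition 1 shows that, with high probability, even exponentially growing residuals do not offset this loss, because $\hat R_t$ grows with them.

## 6 Examples

### 6.1 Target tracking

The planar constant-velocity model of Dong et al. (2021, Section 6) is observable, with $r=1$ and $d=2$. By Proposition 3(a) and Theorem 1, for every tuning and all sufficiently small $\bar M$,
$$E\|e_t\|^2\ge t^3/c\quad\text{for all large }t.\tag{18}$$

For a single axis of that model, the nominal values used there already suffice. These are
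$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q_0=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\quad R_0=100.$$
Take $N=1$ and priors of weight three with these means, that is, $\bar M=3Q_0$, $\bar m=6$, $\bar S=3R_0$ and $\bar s=5$. Then $\bar R=60$ and $CA^j\bar QC'=1/6+j/4$. Also $m_t-3=s_t-2\ge1$, so $\gamma\le3$. For $T\le20$, the left side of (14) is at most
$$3\sum_{j=0}^{20}(1/6+j/4)^2<594<3600=\bar R^2.$$
Hence (18) holds for every $T\le20$, every $\rho\in(0,1)$, every $\bar P_0$ and all positive definite true covariances. The constrained filter and the nominal KF both have bounded mean-square error on this model.

### 6.2 An exact threshold on the prior

The next result shows that A2 cannot be omitted from Theorem 1.

**Proposition 4.** *Let $n=n_y=T=N=1$, $C=1$, $1\le|A|<2$ and $\bar m=\bar s$. The error of the unconstrained filter is mean-square bounded if and only if $\bar M\ge\bar S$.*

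**Proof.** Here $m_t=s_t$. If $\bar M<\bar S$, the construction in Proposition 3(b) gives $B_1=(\bar M/\bar S)^2<1$ and, exactly, $B^+=B^2$. Thus A2 holds and Theorem 1 applies.

If $\bar M\ge\bar S$, subtract (3) from (2):
$$M_t-S_t=\rho(M_{t-1}-S_{t-1})+(Q-R)\big[1+(Q+R)(u^2-\Gamma^{-1})\big].$$
At $t=1$, the first term is $\bar M-\bar S$. The bracket is nonnegative because $\Gamma\ge Q+R$. By induction, $\hat Q_t\ge\hat R_t$ for all $t$, so the arrival gain lies in $[1/2,1]$. The error $\bar e_t=x_t-\xi_t$ therefore satisfies
$$|\bar e_t|\le\tfrac12|A||\bar e_{t-1}|+|w_{t-1}|+|v_t|,$$
and is mean-square bounded. The window gain lies in $[0,1]$, so $|e_t|\le|A||\bar e_{t-1}|+|w_{t-1}|+|v_t|$ is mean-square bounded as well. $\square$

## 7 Conclusions

The covariance constraints of the VB MHE filter have been shown to be essential to its stability guarantee. For detectable systems and priors satisfying A2, removing them lets the PNCM estimate collapse with positive probability. When the spectral radius is at least one, all error moments then diverge, for every window length, number of iterations and forgetting factor.

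The results are asymptotic. The probabilities involved may be small, so divergence need not appear in a short simulation. Three questions remain open: whether A2 holds for every prior when $A$ is invertible and the window is long, when collapse is almost sure, and when the error is mean-square bounded for Schur stable systems.

## References

Ardeshiri, T., Özkan, E., Orguner, U., and Gustafsson, F. (2015). Approximate Bayesian smoothing with unknown process and measurement noise covariances. *IEEE Signal Processing Letters*, 22(12).

Dong, X., Battistelli, G., Chisci, L., and Cai, Y. (2021). A variational Bayes moving horizon estimation adaptive filter with guaranteed stability. arXiv:2110.04817.

Fitzgerald, R.J. (1971). Divergence of the Kalman filter. *IEEE Transactions on Automatic Control*, 16(6).

Huang, Y., Zhang, Y., Wu, Z., Li, N., and Chambers, J. (2018). A novel adaptive Kalman filter with inaccurate process and measurement noise covariance matrices. *IEEE Transactions on Automatic Control*, 63(2).

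Huang, Y., Zhu, F., Jia, G., and Zhang, Y. (2020). A slide window variational adaptive Kalman filter. *IEEE Transactions on Circuits and Systems II*, 67(12).

Koopman, S.J. (1993). Disturbance smoother for state space models. *Biometrika*, 80(1).

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1).

Mbalawata, I.S., Särkkä, S., Vihola, M., and Haario, H. (2015). Adaptive Metropolis algorithm using variational Bayesian adaptive Kalman filter. *Computational Statistics & Data Analysis*, 83.

Mehra, R. (1972). Approaches to adaptive filtering. *IEEE Transactions on Automatic Control*, 17(5).

Rawlings, J.B., Quah, T., and Müller, M.A. (2026). On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925.

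Särkkä, S. and Hartikainen, J. (2013). Variational Bayesian adaptation of noise covariances in non-linear Kalman filtering. arXiv:1302.0681.

Särkkä, S. and Nummenmaa, A. (2009). Recursive noise adaptive Kalman filtering by variational Bayesian approximations. *IEEE Transactions on Automatic Control*, 54(3).

Vihola, M. (2011). Can the adaptive Metropolis algorithm collapse without the covariance lower bound? *Electronic Journal of Probability*, 16.
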